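# On Fixed Intra-Layer Links: A Quasi-Polynomial Phase of Height in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Li, Xiong and Zeng give a ReLU network a height $H$ by linking neurons inside a layer, and they observe that the link weights can be constants. In their two basic wirings, a neuron subtracts either the neuron just below it or all neurons below it. We ask what lies between and beyond these wirings. We give a link that spans $r$ floors the weight $-\rho^{r-1}$, so that they become $\rho=0$ and $\rho=1$. The maximal number of pieces of one layer is linear in $H$ for $\rho\ge1$, exponential for $0<\rho<1$, and quadratic for $\rho=0$. Our main result is a fourth phase: for every $\rho<0$, this number is $H^{(1/2+o(1))\log_2H}$, and we determine it up to a polynomial factor. We also find the optimal approximation rate of this phase. At any fixed width and depth $K$, the best uniform error for every non-affine analytic function on $[0,1]^d$ is $H^{-(K+o(1))\log_2H}$. Both laws hold as well for the original head-to-tail wiring when ReLU is replaced by leaky ReLU with any slope in $(0,1)$.

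**Impact Statement.** Constant intra-layer links add no trainable parameters, but the choice of constants matters more than the number of links. With all links present and equal to $-1$, a layer produces at most twice as many pieces as an unlinked one. Alternating the signs makes the gain superpolynomial. Our results quantify this gain and show that it stops well short of exponential.

## I. Introduction

A 3D network [1] arranges each layer in $H$ floors of $W$ neurons and feeds lower floors into higher ones. With $K$ layers, it has at most $((2^H-1)W+1)^K$ pieces, and suitable link weights give approximation errors that are exponentially small in $H$ [1], [2]. Part of the appeal of this design is that the links need not be trained. The authors of [1] suggest the constants $\pm1$ and single out two wirings:

- **(a)** a neuron subtracts the neuron directly below it (head-to-tail);
- **(b)** a neuron subtracts all neurons below it.

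We ask: *how does the power of height depend on the constants placed on the links?* We study geometric weights $-1,-\rho,-\rho^2,\ldots$ on links that span $1,2,3,\ldots$ floors. This family contains (a) and (b). Like them, each member is evaluated with one running sum per column of neurons. Its members with weights in $\{0,\pm1\}$ are $\rho=1$, $0$ and $-1$.

Table I gives the answer. Wirings (a) and (b) are exactly the endpoints of the exponential phase, and neither belongs to it. Beyond (a) lies a phase that is neither polynomial nor exponential. All logarithms are to base 2.

**Table I.** Maximal number of pieces for $W=K=1$.

| Ratio | Links | #Pieces |
|---|---|---|
| $\rho\ge1$ | wiring (b), or growing | $\Theta(H)$ |
| $0<\rho<1$ | decaying | $\Theta(2^H)$ |
| $\rho=0$ | wiring (a) | $\Theta(H^2)$ |
| $\rho<0$ | alternating | $H^{(1/2+o(1))\log H}$ |

The first three rows are elementary, and most of the paper concerns the last. We make three contributions:

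1. We determine the growth of the number of pieces for every real $\rho$. For $\rho<0$, our bounds match up to a factor $H^{10}$ per layer, for all widths and depths.
2. For $\rho<0$, we determine the optimal approximation rate of every non-affine analytic function, including the constant in the exponent. This constant does not depend on $\rho$, the function, or the input dimension.
3. We show that any positive leak in the activation moves wiring (a) from the quadratic to the quasi-polynomial phase.

## II. Related Work

**The power of height.** The closest work is [1]. It proves the exponential upper bound above, constructs $H(H+1)/2+1$ pieces with wiring (a), and approximates polynomials by placing the sawtooth construction of [3], [4] inside a layer. Li, Fan and Zeng [2] extend the approximation results to analytic and $L^p$ functions. These approximation theorems choose the link weights to suit the construction, whereas we prescribe them and prove matching lower bounds. Head-to-tail ReLU columns are close to the max-min strings of Hanin and Sellke [5]. We include their quadratic upper bound for comparison and claim no novelty for it.

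**Quasi-polynomial numbers of pieces.** Parametric shortest paths on $n$ vertices have at most $n^{\log n+O(1)}$ pieces by Gusfield's halving argument [6], and can have $n^{\Omega(\log n)}$ pieces [7], [8]. Our upper bound is also a halving argument. Our functions are not convex, and we halve a column by running its upper part backward. The resulting recurrence is of the type studied by Mahler [9].

**Reversible computation.** Our constructions compute a quantity, use it, and then remove it. This idea is due to Bennett [10]. Programs that add a value to a register with unknown content appear in the work of Ben-Or and Cleve [11], following Barrington [12]. Here there is only one real register, and every operation on it is increasing. We remove exceptional sets by taking medians of shifted approximations, as in [13].

## III. Notation and Definition

**Notation 1.** We write $\sigma(z)=\max(z,0)$, and $\{t\}$ for the fractional part of $t$. Piecewise linear (PWL) functions are continuous and have finitely many pieces. A function *avoids* a set if its range has positive distance from that set.

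**Definition 1 (Columns).** A column of height $H$ and ratio $\rho$ consists of the neurons
$$f_h=\sigma(z_h),\qquad z_h=g_h-\sum_{i<h}\rho^{\,h-1-i}f_i,\qquad 1\le h\le H,$$
where the $g_h$ are arbitrary affine functions of the layer's input and $0^0=1$. A function is *readable* if it is an affine function of the outputs $f_h$.

**Definition 2 (Networks).** A network in $\mathcal N^\rho_{W,K,H}$ has $K$ hidden layers, each made of $W$ such columns. The first layer receives $x$, and each later layer receives the $WH$ outputs of the preceding one. The network's output is affine in the outputs of the last layer. We denote by $P_\rho(W,K,H)$ the maximal number of pieces for $x\in\mathbb R$. For $F:[0,1]^d\to\mathbb R$, we put
$$E_\rho(F;W,K,H)=\inf_{\Phi\in\mathcal N^\rho_{W,K,H}}\|F-\Phi\|_{L^\infty([0,1]^d)}.$$

These are the 3D networks of [1] with link matrices $\mathbf G^k_{i,h}=-\rho^{h-1-i}I$. As there, the trainable weights are unrestricted real numbers.

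**Notation 2.** For $H\ge256$, let
$$L=\log\frac{H}{\log H}\ge5,\qquad Q(H)=2^{L^2/2}=H^{(1/2+o(1))\log H}.$$

## IV. Mechanism of Fixed Links

The running sum $s_h=\sum_{i\le h}\rho^{h-i}f_i$ satisfies $z_h=g_h-s_{h-1}$ and $s_h=\rho s_{h-1}+\sigma(z_h)$. Eliminating it gives
$$z_1=\ell_1,\qquad z_{h+1}=\ell_{h+1}-\phi(z_h),\qquad \phi(z)=\sigma(z)-\rho z,\tag{1}$$
where $\ell_1=g_1$ and $\ell_{h+1}=g_{h+1}-\rho g_h$. The affine functions $\ell_h$ can be prescribed freely. Thus the ratio acts as a change of activation in wiring (a), and the slopes $-\rho$ and $1-\rho$ of $\phi$ decide the phase.

- For $\rho\ge1$, the map $-\phi$ is concave and nondecreasing. Every $z_h$ is therefore concave and cannot oscillate.
- For $0<\rho<1$, the map $\phi$ folds the line, so each floor can double the oscillations.
- For $\rho=0$, an inactive neuron cuts off all floors below it.
- For $\rho<0$, the map $\phi$ is invertible. A column can then undo a computation, which is the source of our constructions. It can also be read backward, which is the source of our upper bound.

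In the last case we write
$$\phi=\kappa\lambda,\qquad\lambda(y)=\max(y,\alpha y),\qquad \kappa=1-\rho,\qquad\alpha=\frac{-\rho}{1-\rho}\in(0,1).\tag{2}$$

## V. Fixed Links Can Greatly Change the Number of Pieces

**Theorem 3 (Four phases).** *Let $W,K\ge1$, $H\ge2$ and $P=P_\rho(W,K,H)$.*

1. *If $\rho\ge1$, then $(WH)^K\le P\le(2WH)^K$.*
2. *If $0<\rho<1$, then $(W2^{H-1})^K\le P\le(W2^H)^K$.*
3. *If $\rho=0$, then $P\le\big(W(H(H+1)/2+1)\big)^K$. The construction in [1] attains this for $W=K=1$.*
4. *If $\rho<0$ and $H\ge256$, then*
$$\big(WH^{-5}Q(H)\big)^K\le P\le\big(WH^{5}Q(H)\big)^K.$$

We prove the upper bounds first and then give the constructions.

### A. Upper Bound Estimation

A *hinge* is a map $\mathbb R\to\mathbb R$ that fixes $0$ and is linear on each closed half-line. A *chain* is a sequence of functions of $x\in\mathbb R$ of the form
$$z_1=\ell_1,\qquad z_{i+1}=\ell_{i+1}+\psi_i(z_i),$$
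with affine $\ell_i$ and hinges $\psi_i$. It is *invertible* if all $\psi_i$ are bijections. Let $Z(z)$ be the boundary of the zero set of $z$. The *size* of a chain of length $h$ is $1+|Z(z_1)\cup\dots\cup Z(z_h)|$.

**Lemma 4.**

1. *If the graph of a PWL function $z$ is contained in $p$ lines, then $|Z(z)|\le p$.*
2. *In a chain, the breakpoints of $z_{h+1}$, and of any hinge applied to $z_h$, lie in $\bigcup_{i\le h}Z(z_i)$. Extending a chain by one term at most doubles its size.*
3. *If every chain (1) of length $H$ has size at most $p$, then $P_\rho(W,K,H)\le(Wp)^K$.*

*Proof.* On at least one side of a point of $Z(z)$, the function $z$ follows a nonconstant line that vanishes at that point. Each line does this at most once, which proves the first claim.

A hinge applied to $z$ can create breakpoints only in $Z(z)$. Induction gives the stated inclusion, and the first claim then gives the doubling bound.

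Finally, consider an interval on which all inputs of a layer are affine in $x$. Each column agrees there with a chain (1). The $W$ columns therefore cut the interval into at most $1+W(p-1)\le Wp$ intervals on which all their outputs are affine. Induction on the layers finishes the proof. ∎

*Upper bounds for $\rho\ge0$.* Doubling gives $p\le2^H$ for every $\rho$, as in [1]. For $\rho\ge1$, concavity gives $|Z(z_h)|\le2$, and $|Z(z_1)|\le1$, so $p\le2H$. For $\rho=0$, at each point $z_h$ equals $g_h$ or $g_h-z_{h-1}$. By induction its graph lies in $h$ lines, so $p\le1+H(H+1)/2$.

The upper bound for $\rho<0$ follows from the next lemma.

**Lemma 5 (Upper bound for invertible chains).** *An invertible chain of length $H\ge256$ has size at most $H^5Q(H)$.*

*Proof.* Let $q(h)$ be the largest size of an invertible chain of length $h$, with $q(0)=1$. Then $q(h)\le q(h+1)\le2q(h)$.

Take such a chain with $h\ge2$, and put $a=\lfloor(h-1)/2\rfloor$ and $b=h-1-a$. Thus $1\le b\le a+1$. Define a second invertible chain, of length $b$, by
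$$w_1=-\ell_h,\qquad w_{j+1}=\psi_{h-j}^{-1}(w_j)-\ell_{h-j}.$$
Solving the recursion backward shows, for every $x$ and $1\le j\le b$, that
$$z_h(x)=0\iff z_{h-j}(x)=\psi_{h-j}^{-1}(w_j(x)).$$
Hence $z_h$ has the same zero set as $z_{a+1}-\psi_{a+1}^{-1}(w_b)$. By Lemma 4, this difference has at most $q(a)+q(b)-1\le3q(a)$ pieces, so $|Z(z_h)|\le 3q(a)$. We obtain
$$q(h)\le q(h-1)+3q\big(\lfloor(h-1)/2\rfloor\big),\tag{3}$$
which also holds for $h=1$.

To solve (3), let
$$\Psi(t)=\sum_{j\ge0}\frac{(3t)^j}{j!\,2^{j(j-1)/2}}.$$
This function is increasing for $t\ge0$, with $\Psi(0)=1$ and $\Psi'(t)=3\Psi(t/2)$. Therefore $\Psi(h)\ge\Psi(h-1)+3\Psi((h-1)/2)$, and induction gives $q(h)\le\Psi(h)$. Substituting $H=2^L\log H$ yields
$$\Psi(H)=\sum_{j\ge0}\frac{(3\log H)^j}{j!}\,2^{\,jL-j(j-1)/2}\le e^{3\log H}\,2^{(L+1/2)^2/2}.$$
Since $e^{3\log H}\le H^{4.33}$ and $2^{L/2+1/8}\le H^{5/8}$, the right side is at most $H^5Q(H)$. ∎

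### B. Tightness of Bounds

**Proposition 6 (Positive ratios).** *The lower bounds in parts 1 and 2 of Theorem 3 hold.*

*Proof.* Suppose that one layer computes a function mapping each of $N$ nonoverlapping subintervals of $[0,1]$ affinely onto $[0,1]$. Its $K$-fold composition then has at least $N^K$ pieces. We construct such layers.

Let $\rho\ge1$ and $\theta_1<\dots<\theta_H$. We can arrange $f_h=c_h\sigma(x-\theta_h)$ with $c_h>0$. Indeed, if this holds below floor $h$, then $s_{h-1}$ is affine on $[\theta_h,\infty)$. It suffices to take $g_h=s_{h-1}(\theta_h)+M(x-\theta_h)$ with $M$ larger than the Lipschitz constant of $s_{h-1}$. Thus $W$ columns supply $\sigma(x-i/(WH))$ for all $0\le i<WH$. A linear combination of these is a sawtooth with $N=WH$.

Let $0<\rho<1$, and consider the tent map
$$\tau(t)=\min\Big(\frac t{1-\rho},\frac{1-t}\rho\Big)=1-\frac{\phi(t-1+\rho)}{\rho(1-\rho)}.$$
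Put $c_h=(\rho(1-\rho))^{h-1}$, $\ell_1=t-1+\rho$, and $\ell_h=\rho c_h$ for $h\ge2$. Then (1) gives $z_h=c_h(\tau^{\circ(h-1)}(t)-1+\rho)$. Hence $f_H/(\rho c_H)$ vanishes outside $[0,1]$ and maps $2^{H-1}$ subintervals affinely onto $[0,1]$. Summing $W$ copies with $t=Wx-w$, $0\le w<W$, gives $N=W2^{H-1}$. ∎

From now on, let $\rho<0$, with $\lambda,\kappa,\alpha$ as in (2). We describe a column as a machine with one real register $y$ and a read-only input $u\in\mathbb R^m$.

**Definition 7 (Programs and addable functions).** A *program* $A(u,y)$ is a finite composition of the operations
$$y\mapsto\lambda(y),\qquad y\mapsto\lambda^{-1}(y),\qquad y\mapsto cy+\ell(u)\quad(c>0,\ \ell\text{ affine}).$$
Its *cost* is the number of operations of the first two kinds, and its *value* is $A(u,0)$.

A bounded function $v$ on a bounded set $U\subset\mathbb R^m$ is *$T$-addable on $U$* if, for every $R>0$, some program of cost at most $T$ satisfies
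$$A(u,y)=y+v(u)\qquad\text{for all }u\in U,\ |y|\le R.$$

Programs are composed and inverted in the variable $y$. Each is an increasing bijection, and its inverse is a program of the same cost. If $A$ has cost at most $T$, then multiplying slopes gives a constant $C_A>0$ such that
$$\alpha^TC_A\le\frac{A(u,y')-A(u,y)}{y'-y}\le C_A\qquad\text{for all }u\text{ and }y\ne y'.\tag{4}$$

**Lemma 8 (Columns run programs).** *Let the input of a layer range over a bounded set, and let $u_1,\dots,u_m$ be affine functions of this input. Let $A_1,\dots,A_r$ be programs of total cost $T$. For every $H\ge m+4T+1$, there is a column of height $H$ from which all $u_i$ and all $A_j(u,0)$ are readable on this set.*

*Proof.* All identities below are on the given set, $M$ denotes sufficiently large constants, and every $\ell_h$ is affine in $u$.

On the first $m$ floors, arrange $z_i=u_i+M>0$. This is possible because $\phi(z_{i-1})$ is then affine in $u$ and can be cancelled by $\ell_i$. Now $u$ is readable. By Definition 1, every $z_h$ is readable too.

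Say that floor $h$ *holds* a function $y$ if, with the lower floors fixed, $z_h=cy+\ell(u)$ for some $c>0$, where the affine function $\ell$ is ours to choose. Such a $y$ is readable, and the floor also holds $c'y+\ell'(u)$ for all $c'>0$ and affine $\ell'$. Floor $m+1$ holds $0$.

Suppose that floor $h$ holds $y$. If we choose
$$z_h=cy,\qquad z_{h+1}=M-\kappa c\lambda(y)>0,$$
then floor $h+2$ holds $\lambda(y)$. If instead we choose
$$z_h=cy+M>0,\qquad z_{h+1}=-\kappa cy,$$
then floor $h+2$ holds $-\lambda(-y)=\alpha\lambda^{-1}(y)$, and hence $\lambda^{-1}(y)$.

So each unit of cost takes two floors. Starting from $0$, run $A_1,A_1^{-1},A_2,A_2^{-1},\dots$ in this order. Every value $A_j(u,0)$ is held along the way. ∎

The next lemma is the source of the superpolynomial growth. It shows that two calls to $v$ pay for any number of thresholds of $v$.

**Lemma 9 (Rules for addable functions).** *Let $v$ and $v'$ be $T$-addable and $T'$-addable on $U$, and let $c,c'\in\mathbb R$.*

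1. *Affine functions are $0$-addable, and $cv+c'v'$ is $(T+T')$-addable.*
2. *If $v$ avoids $\{t_1,\dots,t_r\}$ and $a_1,\dots,a_r$ are affine in $u$, then*
$$cv+\sum_{i=1}^ra_i\,\mathbf 1[v>t_i]\quad\text{is }(2T+2r)\text{-addable}.$$

*Proof.* The claim on affine functions is immediate. If $A$ adds $v$ on a sufficiently large range, then $cA(u,y/c)$ adds $cv$ for $c>0$, and $A^{-1}$ adds $-v$. Composition adds sums. This proves part 1.

For affine $a=a(u)$, consider the program of cost 2
$$J_a(y)=\lambda^{-1}\Big(\lambda(y)-\frac{\alpha a}{1-\alpha}\Big)+\frac a{1-\alpha}.$$
Direct substitution gives
$$J_a(y)=y+a\,\mathbf 1[y>0]\qquad\text{if }|y|>\frac{|a|}{1-\alpha}.\tag{5}$$
Since the slopes of $\lambda^{-1}$ lie in $[1,1/\alpha]$, we also have
$$|J_a(y)-y|\le|a|\qquad\text{for all }y.\tag{6}$$

Given $R$, first add $Mv$ to the register. Next apply $y\mapsto Mt_i+J_{a_i}(y-Mt_i)$ for $i=1,\dots,r$. By (6), during this stage the register stays within $R+\sum_i\sup_U|a_i|$ of $Mv$. If $M$ is large enough, (5) therefore shows that step $i$ adds exactly $a_i\mathbf 1[v>t_i]$. Finally, add $(c-M)v$, using a program valid on the resulting bounded range. The total cost is at most $T+2r+T$. ∎

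Let $S_N(t)=\sum_{i=1}^{N-1}\mathbf 1[t>i]$. For non-integer $t\in(0,N)$, we have $t-S_N(t)=\{t\}$.

**Lemma 10 (Long staircases).** *Let $k\ge1$ and $0\le n\le k(k+1)/2$ be integers. If $t$ is affine in $u$ and avoids $\mathbb Z$ on $U$, then $S_{2^n}(t)$ is $k2^{k+1}$-addable on $U$.*

*Proof.* Write $2^n=m_1\cdots m_k$ with integers $1\le m_j\le2^j$. For $0\le j\le k$, put
$$N_j=m_1\cdots m_j,\qquad t_j=tN_j/2^n,\qquad v_j=t_j-S_{N_j}(t_j).$$
Each $t_j$ avoids $\mathbb Z$, because $t$ is an integer multiple of it. The function $v_0=t_0$ is affine, and
$$v_j=m_jv_{j-1}-S_{m_j}(m_jv_{j-1}).$$
Indeed, both sides equal $t_j$ if $t_j<0$, equal $\{t_j\}$ if $0<t_j<N_j$, and equal $t_j-N_j+1$ if $t_j>N_j$.

The function $m_jv_{j-1}$ differs from $t_j$ by an integer, so it avoids $\mathbb Z$. By Lemma 9, $v_j$ is $T_j$-addable, where $T_0=0$ and $T_j=2T_{j-1}+2^{j+1}$. Thus $T_j=j2^{j+1}$. Finally, $S_{2^n}(t)=t-v_k$. ∎

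**Proposition 11 (Negative ratios).** *The lower bound in part 4 of Theorem 3 holds.*

*Proof.* Put $k=\lfloor L\rfloor-4\ge1$, $N=2^{k(k+1)/2}$ and $D=W(N-1)+1$. Since $4k2^{k+1}\le H/2$, Lemmas 8 and 10 make $t$ and $S_N(t)$ readable from one column whenever $t$ is affine in a bounded layer input and avoids $\mathbb Z$. The $W$ columns of a layer then supply
$$t-S_D(t)=t-\sum_{w=0}^{W-1}S_N\big(t-w(N-1)\big).$$

Let $X=\{x\in[0,1]:\operatorname{dist}(D^Kx,\mathbb Z)\ge1/4\}$. For $0\le j<K$, the function $t=D\{D^jx\}$ avoids $\mathbb Z$ on $X$. Hence layer $j+1$ can turn $\{D^jx\}$ into $\{D^{j+1}x\}$ on $X$. The resulting network equals $\{D^Kx\}$ on $X$. It agrees with $D^K$ distinct affine functions on intervals, so it has at least $D^K$ pieces. Lastly,
$$D\ge WN/2\ge W\,2^{(L-5)(L-4)/2-1}\ge WH^{-5}Q(H).\qquad∎$$

This completes the proof of Theorem 3.

**Remark 1.** An ordinary layer of $H$ neurons can multiply the number of pieces by about $H$. In this sense, a column is worth one ordinary layer for $\rho\ge1$, two for $\rho=0$, about $\frac12\log H$ for $\rho<0$, and about $H/\log H$ for $0<\rho<1$.

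## VI. Alternating Links Give a Quasi-Polynomial Approximation Rate

Having many pieces does not by itself give good approximation, since a column has far fewer parameters than pieces. We show that, for analytic targets, the error permitted by the piece count is attained to leading order in the exponent.

**Theorem 12 (Optimal rate).** *Fix $\rho<0$ and $d,W,K\ge1$. Let $F$ be real-analytic on a neighborhood of $[0,1]^d$ and not affine on $[0,1]^d$. Then, as $H\to\infty$,*
$$E_\rho(F;W,K,H)=H^{-K\log H+O(\log\log H)}.$$

We use two known results.

**Fact A (Bernstein approximation; see [14]).** If $G$ is real-analytic on a neighborhood of a compact cube, there is a constant $C$ with the following property. For every $\nu\ge1$, some polynomial of degree at most $C\nu$, with coefficients bounded by $2^{C\nu}$, approximates $G$ within $4^{-\nu}$ on the cube. It is obtained by truncating the tensor Chebyshev series, whose coefficients decay geometrically.

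**Fact B (Iterated arithmetic [15]).** The binary digits of the sum and of the product of $s$ nonnegative $s$-bit integers are computed by Boolean circuits of fan-in two and depth $O(\log s)$.

*Proof of the lower bound on the error.* We follow the piece-counting argument of [4]. Since $F$ is not affine, the cube contains a segment of some length $\delta>0$ along which its second derivative has constant sign and modulus at least some $c>0$. A network has at most $P=P_\rho(W,K,H)$ pieces on this segment, so it is affine on a subsegment of length $\delta/P$. The second difference at the endpoints and midpoint of that subsegment shows that its error is at least $c\delta^2/(16P^2)$. By Theorem 3,
$$-\log E_\rho\le KL^2+O(\log H)\le K\log^2H+O(\log H).\qquad∎$$

*Proof of the upper bound on the error.* We use one column per layer. Let $k$ be large, $n=k(k+1)/2$ and $\nu=Kn$. We write $\mathrm{poly}$ for any quantity bounded by a polynomial in $k$ that depends only on $F,d,K,\rho$. We will reach error $O(4^{-\nu})$ with height $\mathrm{poly}\cdot2^k$, in four steps:

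- locate $x$ in each of several shifted grids;
- compute the tangent plane of $F$ at the corresponding grid point;
- bound the result near the grid boundaries, where it may be wrong;
- take a median over the grids.

**Step 1. Extraction of digits.** For $1\le i\le d$ and $0\le j\le2d$, let
$$t_{ij}=\frac{x_i}2+\frac{j\,2^{-\nu}}{2d+1}\in[0,1),$$
$$X_j=\Big\{x\in[0,1]^d:\ \operatorname{dist}(2^\nu t_{ij},\mathbb Z)\ge\frac1{4d+2}\text{ for all }i\Big\}.$$
The sets $X_j$ are nonempty. Each coordinate of $x$ violates the condition for at most one $j$, so every point of the cube lies in at least $d+1$ of them.

Put $r_{i,j,p}=\{2^pt_{ij}\}$ for $0\le p\le\nu$. If $0\le p'\le n$ and $p+p'\le\nu$, then on $X_j$ the function $2^{p'}r_{i,j,p}$ avoids $\mathbb Z$, and
$$r_{i,j,p+p'}=2^{p'}r_{i,j,p}-S_{2^{p'}}\big(2^{p'}r_{i,j,p}\big).\tag{7}$$

We maintain the following invariant at layer $l$. There is a list $u$ of $\mathrm{poly}$ affine functions of the layer's input. It contains $x$ and, for all $i,j$ and $p\le(l-1)n$, a function that equals $r_{i,j,p}$ on $X_j$. This holds for $l=1$.

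Let $U_j=u(X_j)$. Since $u$ contains $x$, we may regard functions on $X_j$ as functions on $U_j$. By (7) and Lemma 10, each $r_{i,j,p}$ with $p\le ln$ is $k2^{k+1}$-addable on $U_j$. If $l<K$, we apply Lemma 8 to the corresponding programs, with $x$ ranging over the whole cube. This gives the invariant at layer $l+1$ with height $\mathrm{poly}\cdot2^k$.

The rest of the construction takes place in layer $K$. There, the binary digits $2r_{i,j,p-1}-r_{i,j,p}$ of the integers $I_{ij}=\lfloor2^\nu t_{ij}\rfloor$ are $k2^{k+2}$-addable on $U_j$.

**Step 2. Computation of tangent planes.** Fix $j$, let $I=(I_{1j},\dots,I_{dj})$, and define
$$\xi_i=2^{1-\nu}\Big(I_{ij}-\frac j{2d+1}\Big).$$
Then $0\le x_i-\xi_i<2^{1-\nu}$. For large $k$, the point $\xi$ lies in a fixed, slightly enlarged cube, on a neighborhood of which $F$ is analytic. Put $x_0=1$, $F_0(\xi)=F(\xi)-\xi\cdot\nabla F(\xi)$, and $F_i=\partial_iF$ for $i\ge1$. Taylor's theorem gives
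$$F(x)=\sum_{i=0}^dF_i(\xi)\,x_i+O(4^{-\nu}).$$

Apply Fact A to $F_i$ and substitute the formula for $\xi$. The result is a polynomial in $I$ of degree $O(\nu)$, with $\mathrm{poly}$ coefficients, each bounded by $2^{\mathrm{poly}}$. Each monomial in $I$ is at most $2^{O(\nu^2)}$. Rounding the coefficients to multiples of $2^{-\mu}$, for a suitable $\mu=\mathrm{poly}$, therefore gives an integer polynomial $\Pi_i$ with
$$|F_i(\xi)-2^{-\mu}\Pi_i(I)|\le2\cdot4^{-\nu}.$$

Choose an integer $\beta=\mathrm{poly}$ such that $|\Pi_i(I)|<2^\beta$ for all $I$ with $\nu$-bit entries. The integer $2^\beta+\Pi_i(I)$ lies in $[0,2^{\beta+1})$, so we may compute it modulo $2^{\beta+1}$ with nonnegative coefficients. By Fact B, each of its digits is computed from the digits of $I$ and constants by a NAND circuit of depth $O(\log k)$.

If Boolean functions $b,b'$ are $T$-addable with $T\ge1$, then Lemma 9 shows that
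$$\mathrm{NAND}(b,b')=1-\mathbf 1[b+b'>3/2]$$
is addable with cost $4T+2\le6T$. Hence all these digits are $T_1$-addable on $U_j$, where $T_1=6^{O(\log k)}k2^{k+2}=\mathrm{poly}\cdot2^k$. Expanding in digits, we obtain
$$F(x)=a_0(x)+\sum_{s=1}^{r}a_s(x)b_s(x)+O(4^{-\nu})\qquad\text{on }X_j.\tag{8}$$
Here $r=\mathrm{poly}$, the $a_s$ are affine and bounded by $2^{\mathrm{poly}}$ on the cube, and the $b_s$ are Boolean and $T_1$-addable on $U_j$.

**Step 3. Control outside $X_j$.** Let $R=1+\sum_{s=0}^r\|a_s\|_\infty$ and $M>2R+2R/(1-\alpha)$. For $1\le s\le r$, choose a program $B_s$ of cost at most $T_1$ with
$$B_s(u,y)=y+M\big(b_s-\tfrac12\big)\qquad\text{for }u\in U_j,\ |y|\le R.$$
The program $B_s^{-1}\circ J_{a_s}\circ B_s$ has two properties.

- If $u\in U_j$ and $|y|+\|a_s\|_\infty\le R$, then (5) gives $J_{a_s}(B_s(u,y))=B_s(u,y+a_sb_s)$. So the program adds $a_sb_s$.
- For every $x$ in the cube and every $y$, it moves $y$ by at most $\alpha^{-T_1}\|a_s\|_\infty$. Indeed, $B_s$ has slope $1$ somewhere, so $C_{B_s}\ge1$ in (4). Thus $B_s^{-1}$ is $\alpha^{-T_1}$-Lipschitz in $y$, and (6) applies.

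Start from $0$, add $a_0$, and apply these $r$ programs in turn. We obtain a program of cost $\mathrm{poly}\cdot2^k$ whose value $G_j$ satisfies, by (8),
$$|G_j-F|=O(4^{-\nu})\ \text{ on }X_j,\qquad|G_j|\le\Gamma\ \text{ on }[0,1]^d.\tag{9}$$
Here $\Gamma=\alpha^{-T_1}2^{\mathrm{poly}}$, and we take the same $T_1$ and $\Gamma$ for all $j$.

**Step 4. Approximation of the median.** Choose an integer $N=\mathrm{poly}\cdot2^k$ with $2\alpha^N\Gamma\le4^{-\nu}$. Let $A$ and $B$ be programs of cost at most $T$, with values $a,b\in[-\Gamma,\Gamma]$. Consider
$$B\circ\lambda^{\circ(T+N)}\circ B^{-1}\circ A,$$
which has cost at most $4T+N$. Put $y=B^{-1}(u,a)$. If $a\ge b$, then $y\ge0$ and the new value is $a$. If $a<b$, then $y<0$ and the new value is $B(u,\alpha^{T+N}y)\in[a,b]$. In this case (4) gives
$$b-B(u,\alpha^{T+N}y)\le C_B\alpha^{T+N}|y|\le\alpha^N(b-a)\le4^{-\nu}.$$
So the new value lies in $[-\Gamma,\Gamma]$ and is within $4^{-\nu}$ of $\max(a,b)$. Replacing $\lambda$ by $\alpha\lambda^{-1}$, which is the map $y\mapsto\min(y,\alpha y)$, does the same for $\min(a,b)$.

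The median of $G_0,\dots,G_{2d}$ is
$$\max_{\substack{S\subset\{0,\dots,2d\}\\|S|=d+1}}\ \min_{j\in S}G_j.$$
The size of this formula depends only on $d$, and $\max$ and $\min$ are 1-Lipschitz in the maximum norm. Hence a program of cost $\mathrm{poly}\cdot2^k$ computes the median within $O(4^{-\nu})$ on the whole cube. Every $x$ lies in at least $d+1$ of the sets $X_j$, so (9) puts the median within $O(4^{-\nu})$ of $F(x)$. Lemma 8 makes the value of this program readable from layer $K$.

We have reached error $O(2^{-Kk(k+1)})$ with height at most $k^C2^k$, for a constant $C$ and all large $k$. Taking $k=\lfloor\log H-C\log\log H\rfloor$ gives
$$-\log E_\rho\ge K\log^2H-O(\log H\log\log H).\qquad∎$$

**Corollary 13 (Head-to-tail networks with leaky ReLU).** *Fix $0<\alpha<1$, and replace the columns of Definition 1 by*
$$f_h=\lambda(g_h-f_{h-1}),\qquad f_0=0,\qquad\lambda(y)=\max(y,\alpha y).$$
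*Then the conclusions of Theorem 3, part 4, and of Theorem 12 hold for the resulting networks.*

*Proof.* The pre-activations $z_h=g_h-f_{h-1}$ satisfy (1) with $\phi=\kappa\lambda$ and $\kappa=1$. The proofs used only three further properties of a column: $f_h$ is a hinge applied to $z_h$; it equals $z_h$ when $z_h>0$; and $z_h-g_h$ is linear in the lower outputs. All three still hold. ∎

**Remark 2.** Lemma 5 allows a different invertible hinge on each floor. Giving every head-to-tail link its own nonzero weight, and every neuron its own positive leak, therefore does not improve either exponent in Corollary 13.

**Remark 3.** The lower bound $E_\rho=\Omega(P_\rho^{-2})$ holds for every $\rho$. With ReLU and fixed $W,K$, wirings (a) and (b) thus have errors $\Omega(H^{-4K})$ and $\Omega(H^{-2K})$ for each target in Theorem 12. For large $H$, a single column with link weights $-1,+1,-1,\ldots$ approximates that target better than either wiring does at any fixed width and depth.

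## VII. Conclusion

We have determined how the number of pieces of a 3D network grows with height for every geometric choice of link weights. The two standard wirings sit at phase boundaries. Alternating links, or a leak in the activation, lead to a quasi-polynomial phase, for which we obtained the sharp leading exponents of both the number of pieces and the approximation error. Our results concern representation with unrestricted real weights and make no claim about training. The rates under a bound on the weights, and the exact approximation rate throughout $0<\rho<1$, are left for future work.
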